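# The Price of Unbounded Inputs for Tanh Extreme Learning Machines: Sharp Approximation and Excitation Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning-based controller fine-tuning uses networks of randomly generated neurons, or Extreme Learning Machines (ELMs), to model performance as a function of $n_\theta$ bounded controller parameters and $n_x$ possibly unbounded exogenous inputs. We determine how accurate such a model can be. The results concern $L$ tanh neurons, unrestricted output weights, bounded targets with $m$ bounded derivatives, and a fixed dimension $d=n_\theta+n_x$ with $n_x\ge2$. They hold with high probability and up to logarithmic factors.

Let the hidden parameters have a fixed density that is dominated by a Gaussian and bounded away from zero near the origin. For exogenous inputs in a ball of radius $a\ge1$, the worst-case uniform error is $\min\{1,(a^{d+n_x-1}/L)^{m/d}\}$. For an input density decaying like $e^{-|x|^\gamma}$ with $\gamma\ge1$, the worst-case mean error is $L^{-m/D}$, where $D=d+(n_x-1)/\gamma$. The logarithm of the inverse of the least Gram eigenvalue is then of order $L^{1/D}$. For an input density with a polynomial lower bound, the error decays no faster than a power of $1/\ln L$. Finally, one fixed multi-scale sampling law restores the rate $L^{-m/d}$ for all stretched-exponential tails, and gives a polynomial rate under any positive moment.

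**Index Terms**—Extreme Learning Machines, Random Features, Unbounded Exogenous Inputs, Approximation Rates, Persistence of Excitation, Adaptive Fine-Tuning

## I. INTRODUCTION

When a controller is tuned on a running plant, experiments are expensive, and it is natural to store their outcomes in a model. Kosmatopoulos and Kouvelas [14] model the performance $J(\theta,x)$, where $\theta$ contains the controller parameters and $x$ the exogenous inputs, by an Extreme Learning Machine (ELM). Their implementation uses tanh neurons with Gaussian hidden parameters and least-squares output weights. A principal aim of their design is to admit unbounded exogenous signals, such as Gaussian traffic demand.

Their analysis relies on three properties of the network. Its error on a ball is bounded by a function $\eta$ of the width and the radius. Its error under unbounded inputs remains controlled by $\eta$. Its regressors are persistently exciting. In [14], the function $\eta$ is left unspecified, the second property is assumed, and the third is supported by a rank argument. It therefore remains open how many random neurons are needed and whether unbounded inputs change the answer.

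To our knowledge, neither earlier nor later theory settles this question:

- Universality of random neurons [13] gives no rate. The rate $L^{-m/d}$ on compact sets [20], [15] and the bounds on $\mathbb R^d$ in [18] use designed neurons. Monte Carlo and kernel arguments [2], [10] give upper bounds for random neurons through integral representations.
- Recent sharp results for random neurons concern compact domains. Fu and Wang [9] obtain $L^{-m/d}$, up to logarithms, for sigmoids whose scale grows with $L$. Li, Mao and Xu [16] treat analytic activations on the sphere. Ming and Yu [21] prove spectral convergence for Fourier features and upper bounds on the singular values of tanh feature matrices. Bi and Deng [4] bound condition numbers from above for deterministic dictionaries.
- The standard lower bounds either count dimensions [2], [3], [12] or restrict the output weights [24]. Dimension counting applies to every $L$-dimensional space, so it cannot detect a loss peculiar to random neurons. The degradation reported in [17] concerns Gaussian radial units on a cube.

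This paper identifies $\eta$ in both of its arguments and shows that unbounded inputs change the approximation exponent. Consider tanh neurons from a usual light-tailed law and $n_x\ge2$ Gaussian inputs. Up to logarithmic factors, the error on $m$-smooth targets is

$$L^{-2m/(2n_\theta+3n_x-1)}\qquad\text{instead of}\qquad L^{-m/(n_\theta+n_x)}.$$

With polynomial input tails, the required width is at least exponential in a power of the inverse accuracy. No choice of output weights avoids these losses. A different sampling law removes the first and reduces the second to a polynomial width.

The main step is a quantitative excitation inequality (Lemma 3). It bounds the output weights of every network by the size of its output, with the correct dependence on the input radius.

### A. Notations

The dimensions $n_\theta\ge0$ and $n_x\ge2$, the integer $m\ge1$ and the exponent $p\in[1,\infty)$ are fixed. We write $d=n_\theta+n_x$, $z=(\theta,x)$ and

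$$\Theta=[-1,1]^{n_\theta},\qquad Z_r=\Theta\times\{x\in\mathbb R^{n_x}:|x|\le r\}.$$

Here $|\cdot|$ is the Euclidean norm, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meaning. For a multi-index, $|\alpha|$ is its order. For a polynomial, $|P|_1$ is the sum of the moduli of its coefficients. Degree means total degree unless stated otherwise.

Positive constants $c,C$ may change from line to line. They depend on $d,m,p$ and the constants in the assumptions, but never on $L$, a radius or a target. The width $L$ is sufficiently large, and $\Lambda=\ln L$. We write $X\lessapprox Y$ if $X\le\Lambda^CY$, and $X\approx Y$ if $X\lessapprox Y\lessapprox X$.

An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-c\Lambda^2}$. An intersection of $L^C$ such events also holds w.h.p. By the Borel–Cantelli lemma, these events hold almost surely for all large $L$, whether neurons are added one at a time or redrawn.

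### B. ELM Neural Networks

For $\omega=(W,A,b)\in\mathbb R^{n_\theta}\times\mathbb R^{n_x}\times\mathbb R$, let

$$\phi_\omega(\theta,x)=\tanh(W\cdot\theta+A\cdot x+b).$$

Draw $\omega_1,\dots,\omega_L$ independently from a density $\rho$, and put $\phi_i=\phi_{\omega_i}$. The ELM with output weights $\vartheta\in\mathbb R^{L+1}$ is

$$f_\vartheta=\vartheta_0+\sum_{i=1}^L\vartheta_i\phi_i. \tag{1.1}$$

Logistic neurons give the same spaces after $\omega$ is rescaled by a factor of two.

## II. PROBLEM FORMULATION: ACCURACY AND EXCITATION UNDER UNBOUNDED INPUTS

Let $\mathcal J_m$ consist of the functions $J\in C^m(\mathbb R^d)$ whose partial derivatives of orders $0,\dots,m$ are bounded by one. Let $\mu$ be a probability law on $\Theta\times\mathbb R^{n_x}$. We study three random quantities:

$$\eta(L,a)=\sup_{J\in\mathcal J_m}\inf_\vartheta\ \sup_{Z_a}|J-f_\vartheta|, \tag{2.1}$$

$$\mathcal E_p(L)=\sup_{J\in\mathcal J_m}\inf_\vartheta\|J-f_\vartheta\|_{L^p(\mu)}, \tag{2.2}$$

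$$\lambda_L=\lambda_{\min}\Big(\int\phi_i\phi_j\,d\mu\Big)_{1\le i,j\le L}. \tag{2.3}$$

The first is the error function of property (P1) in [14], whose Euclidean ball corresponds to $n_\theta=0$. The second is the modeling error under the actual inputs. The third is the mean level of excitation that these inputs supply.

There is no restriction on $\vartheta$. Lower bounds on (2.1) and (2.2) therefore apply to every rule for training the output weights, with any regularization and any amount of data.

## III. THE PROPOSED SAMPLING LAW

Standard ELMs use a Gaussian or uniform density $\rho$. We compare these with the following *multi-scale law*. Independently for each neuron:

1) Draw an integer $I\ge1$ with $\Pr(I=j)=6/(\pi j)^2$.

2) Draw an independent standard Gaussian vector $\Gamma\in\mathbb R^{d+1}$.

3) Set
$$\omega=2^I\Gamma. \tag{3.1}$$

*Remark 1:* This law does not depend on $L$, $m$ or $\mu$. Heavy-tailed hidden weights have been used before, for example in [19], and the benefit of a scale growing with $L$ is established on bounded domains in [9]. Here (3.1) serves to show that the losses below are caused by the sampling law.

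## IV. MAIN RESULTS

The standard sampling laws are described by the following assumption:

- (A1) $\rho(\omega)\le Ce^{-c|\omega|^2}$ everywhere, and $\rho\ge c$ on a neighborhood of the origin.

It covers all nondegenerate Gaussian laws and the uniform laws on centered cubes. For the inputs, we consider two alternative assumptions on the density of $\mu$ on $\Theta\times\mathbb R^{n_x}$:

- (A2) $ce^{-C|x|^\gamma}\le\mu(\theta,x)\le Ce^{-c|x|^\gamma}$ for some $\gamma>0$.
- (A3) $\mu(\theta,x)\ge c(1+|x|)^{-C}$.

For example, let $\theta$ be uniform and independent of $x$. A nondegenerate Gaussian $x$ satisfies (A2) with $\gamma=2$. A Student vector satisfies (A3), however large its fixed number of degrees of freedom.

*Theorem 1 (Bounded inputs):* Under (A1), w.h.p. and simultaneously for all $a\ge1$,

$$\eta(L,a)\approx\min\Big\{1,\Big(\frac{a^{\,d+n_x-1}}{L}\Big)^{m/d}\Big\}. \tag{4.1}$$

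*Theorem 2 (Unbounded inputs):* Under (A1), the following statements hold w.h.p.

- (a) Assume (A2), and let $D=d+(n_x-1)/\gamma$. Then
$$\ln(1/\lambda_L)\approx L^{1/D},\qquad \mathcal E_p(L)\gtrapprox L^{-m/D}. \tag{4.2}$$
- (b) If, in addition, $\gamma\ge1$ or $n_\theta=0$, then
$$\mathcal E_p(L)\approx L^{-m/D}. \tag{4.3}$$
- (c) Assume (A3) instead. Then $\mathcal E_p(L)\ge(\ln L)^{-C}$.

The lower bounds on the error hold for the single target

$$J_0(\theta,x)=\frac12\sum_{j\ge1}j^{-2}2^{-jm}\cos(2^jx_1)\in\mathcal J_m, \tag{4.4}$$

and for every measurable $J$ with $|J|\le1$ that equals $J_0$ on $Z_1$.

*Theorem 3 (Multi-scale sampling):* Let the neurons have the law (3.1). The following statements hold w.h.p.

- (a) If $\mu(|x|>y)\le Ce^{-cy^\gamma}$ for some $\gamma>0$ and all $y>0$, then $\mathcal E_p(L)\lessapprox L^{-m/d}$.
- (b) If $|x|$ has a finite moment of some positive order, then $\mathcal E_p(L)\le L^{-c}$.

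*Proof:* The three theorems are proved in Appendix B. ∎

The theorems have the following consequences:

- Piecewise polynomials with $L$ coefficients reach the error $C(a^{n_x}/L)^{m/d}$ on $Z_a$. A standard ELM needs about $a^{d-1}$ times as many coefficients.
- The tails of $\mu$ limit the accuracy near the origin, even for a compactly supported target.
- Under (A2), no space of dimension $L+1$ has worst-case error below $cL^{-m/d}$, by the classical width bound on a cube [22]. Thus (3.1) is optimal up to logarithms, while every law satisfying (A1) loses a power of $L$.
- For Student inputs of finite variance, accuracy $\epsilon$ requires $\exp(\epsilon^{-c})$ standard neurons, whereas $\epsilon^{-C}$ multi-scale neurons suffice.

*Remark 2 (Heuristic explanation of $D$):* Neurons of moderate slope produce an oscillation of frequency $k$ through cancellation between weights of size about $e^k$. On $Z_r$, neurons can cancel only if their directions in $x$ agree to within about $1/r$. Each such group contains about $L/r^{n_x-1}$ neurons, and cancellation to depth $e^{-k}$ takes about $k^d$ of them. The cancellation must persist until the input density falls to $e^{-k}$, that is, up to $r\approx k^{1/\gamma}$. Hence $L\approx k^dr^{n_x-1}\approx k^D$.

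*Remark 3 (Scope):* Neither the constants nor the logarithmic factors are optimized, and both depend on $d$. The upper bounds concern the best output weights, which under (A1) may be exponentially large. For $\gamma<1$ and $n_\theta\ge1$, we prove (4.2) but not (4.3). The lower bounds concern the linear model (1.1), without clipping of inputs or outputs.

The Gaussian case, which motivates [14], is the following.

*Corollary 1:* Assume (A1). Let $\theta$ be uniform on $\Theta$, and let $x$ be an independent nondegenerate Gaussian vector. For every fixed $a\ge1$, w.h.p.,

$$\eta(L,a)\approx L^{-m/(n_\theta+n_x)},\qquad \mathcal E_p(L)\approx L^{-2m/(2n_\theta+3n_x-1)}.$$

*Proof:* Apply (4.1), and (4.3) with $\gamma=2$. ∎

In particular, the mean absolute modeling error cannot be bounded by a constant multiple of $\eta$. This does not contradict the second assumption of [14], which concerns a signed conditional mean and uses a weaker meaning of $\mathcal O(\cdot)$.

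## V. CONCLUSIONS

For tanh ELMs with the usual light-tailed sampling laws and at least two exogenous inputs, the range and tails of the inputs determine the attainable accuracy. Up to logarithms, we have found the error on a ball of any radius, the error under tails $e^{-|x|^\gamma}$ with $\gamma\ge1$, and the excitation exponent for all $\gamma>0$. Each Gaussian input after the first costs an additional half dimension, and polynomial tails rule out every polynomial rate. Randomizing the scale of the neurons restores the optimal exponent in the first case and a polynomial rate in the second.

## APPENDIX A: TECHNICAL PROOFS

We use the elementary bounds

$$|\tanh\zeta|\le1\ \text{ if }|\operatorname{Im}\zeta|\le\pi/4,\qquad|\tanh\zeta|\le2\ \text{ if }|\operatorname{Re}\zeta|\ge1, \tag{A.1}$$

and four classical facts, in which $j\ge1$.

- (F1) *Taylor.* A holomorphic function bounded by $M$ on a polydisc is within $MR_0^{-j}$ of its Taylor polynomial of degree $j$ on the concentric polydisc smaller by a factor $R_0\ge2$.
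- (F2) *Remez* [5]. Let $E$ be a fixed cube, and let $G\subset E$ have at least half its volume. Then $|P|_1\le C_E^{\,j}\sup_G|P|$ for $\deg P\le j$, where $C_E\ge1$.
- (F3) *Markov and Nikolskii* [23]. On an $l$-dimensional cube of side $h$, polynomials of degree at most $j$ satisfy $\|\partial^\alpha P\|_\infty\le(Cj^2/h)^{|\alpha|}\|P\|_\infty$ and $\|P\|_\infty\le(Cj^2/h)^l\|P\|_{L^1}$.
- (F4) *Jackson* [7], [23]. If $g\in C^K[-1,1]$ and $j\ge2K$, then $g$ is within $(C/j)^K\|g^{(K)}\|_\infty$ of a polynomial of degree $j$, with $C$ absolute. On a fixed cube or torus, $g\in C^m$ is within $Cj^{-m}\|g\|_{C^m}$ of an algebraic or trigonometric polynomial of degree $j$, respectively.

By the Hahn–Banach theorem, (F2) and the Markov inequality also hold for coefficients in a seminormed space, after enlarging $C_E$.

Call $g$ *$K$-regular* if $|\partial^\alpha g|\le C(CK)^{|\alpha|}$ for $|\alpha|\le K$, with $C$ independent of $K$ and $L$. The cutoffs below are those of Ehrenpreis; see [11].

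*Lemma 1:*

(i) A product of two $K$-regular functions is $K$-regular.

(ii) Let a real map $H$ extend holomorphically and boundedly to a fixed complex neighborhood of a compact set. On that set, $H$ is $K$-regular, and so is $g\circ H$ for every $K$-regular $g$.

(iii) Between fixed, strictly nested cubes there are $K$-regular cutoffs with values in $[0,1]$. There is also a $K$-regular step $\chi_+$, zero on $(-\infty,-1]$, with $\chi_+(t)+\chi_+(-t)=1$.

*Proof:* Part (i) follows from Leibniz' rule, and the regularity of $H$ from Cauchy's estimate. Let $T$ be the Taylor polynomial of $g$ of degree $K$ at $H(y)$. Then $|T(H(y+w))|\le Ce^{CK|w|}$ for small complex $w$. The functions $T\circ H$ and $g\circ H$ have the same derivatives at $y$ up to order $K$. Cauchy's estimate with radius $c|\alpha|/K$ proves (ii). For (iii), convolve an indicator function with $K+1$ symmetric uniform densities of width $c/K$ in each variable. ∎

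*Lemma 2:* Let $X_1,\dots,X_l$ be independent random variables in the closed unit disc, with $\Pr(|X_j-y|<t)\le Ct$ for all $y\in\mathbb C$ and $t>0$. Let $P$ have degree at most $n$ in each variable and a coefficient of modulus at least $M$. For $0<t\le1$,

$$\Pr\big(|P(X)|<M(t/3)^{ln}\big)\le Clnt.$$

*Proof:* In one variable, write $P=P_0\prod(X-y_j)$, so that $M\le|P_0|\prod(1+|y_j|)$. Except with probability $Cnt$, all $|X-y_j|\ge t$, and then $1+|y_j|\le3|X-y_j|/t$. In general, substitute the variables one at a time. At each step, apply this bound to the univariate coefficient polynomial containing the largest coefficient. ∎

*Lemma 3 (Excitation):* Assume (A1). Let $1\le r\le L$ and $k=(1+Lr^{1-n_x})^{1/d}$. W.h.p., for all $\vartheta$,

$$|\vartheta|_1\le\exp(\Lambda^{10}k)\int_{Z_r}|f_\vartheta|\,dz. \tag{A.2}$$

*Proof:* Put

$$n=\lceil\Lambda^6k\rceil,\qquad\kappa=n\Lambda^2,\qquad K=\lceil\kappa\Lambda^3\rceil.$$

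Any factor $L^{Cn}$ is at most $e^\kappa$ for large $L$. W.h.p., all $|\omega_i|\le\Lambda$.

*Step 1: Reduction to dual functionals.* Call $s=2^{-l}\Lambda$, with integer $l\ge0$, a *scale* if $sr\ge\Lambda^5$. For each scale, in decreasing order, form the group of neurons with $s/2<|A_i|\le s$. The remaining neurons satisfy $|A_i|\le\Lambda^5/r$ and form the last group. There are at most $2\Lambda$ groups.

Let $X(\vartheta)=\int_{Z_r}|f_\vartheta|+e^{-K}|\vartheta|_1$. For each $i$, we construct a linear functional $\ell_i$ that vanishes on constants and on all other neurons of the same or later groups, and satisfies

$$|\ell_i(\phi_i)|\ge e^{-11\kappa},\qquad|\ell_i(f_\vartheta)|\le e^{2\kappa}X(\vartheta)\quad\text{for all }\vartheta. \tag{A.3}$$

To see that this suffices, let $\Sigma_l$ be the sum of $|\vartheta_i|$ over the first $l$ groups. By (A.3), $|\ell_i(\phi_j)|\le e^{3\kappa}$ for all $j$. Applying $\ell_i$ to $f_\vartheta$ gives $|\vartheta_i|\le e^{14\kappa}(X+\Sigma_{l-1})$ for $i$ in group $l$. Hence

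$$X+\Sigma_l\le e^{15\kappa}(X+\Sigma_{l-1}).$$

Also $|\vartheta_0|\le CX+\sum_{i\ge1}|\vartheta_i|$. Thus $|\vartheta|_1\le e^{C\kappa\Lambda}X$. Since $K\ge\kappa\Lambda^3$, the term $e^{-K}|\vartheta|_1$ can be absorbed on the left, which proves (A.2).

*Step 2: Derivative bounds.* By (A.1), $|f_\vartheta|\le|\vartheta|_1$ on the polydisc of radius $c/\Lambda$ about any real point. Apply (F1) with degree $K$ and $R_0=3$, followed by (F3). Do this first in all variables and then in $\theta$ alone. For $|\alpha|,|\beta|\le dn$, we obtain

$$|\partial^\alpha f_\vartheta(0)|\le e^\kappa X(\vartheta),\qquad|\partial_\theta^\beta f_\vartheta(0,x)|\le e^\kappa\Big(\int_\Theta|f_\vartheta(\theta,x)|\,d\theta+e^{-K}|\vartheta|_1\Big). \tag{A.4}$$

*Step 3: The last group.* The marginal density of $A$ is bounded. The expected number of neurons with $|A|\le\Lambda^5/r$ is therefore at most $C\Lambda^{5d}k^d$. By Chernoff's bound, there are w.h.p. fewer than $n^d$ of them. Consider

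$$\ell(g)=\sum_{\alpha\in\{0,\dots,n\}^d}P_\alpha\Lambda^{-|\alpha|}\partial^\alpha g(0),\qquad\sum_\alpha|P_\alpha|=1.$$

For each index $i$, choose the $(n+1)^d$ coefficients so that $\ell$ annihilates the constants and all such neurons other than $\phi_i$. Make the choice measurably from $(\omega_j)_{j\ne i}$, using an arbitrary normalized vector if there is no solution. The coefficients are then independent of $\omega_i$. The upper bound in (A.3) follows from (A.4).

We have $\tanh^{(j)}b=S_j(\tanh b)$, where $S_j$ is a nonzero integer polynomial of degree $j+1$. Consequently,

$$\ell(\phi_\omega)=\sum_\alpha P_\alpha\big((W,A)/\Lambda\big)^\alpha S_{|\alpha|}(\tanh b).$$

This polynomial in $((W,A)/\Lambda,\tanh b)$ has degree at most $dn+1$ in each variable and a coefficient of modulus at least $(n+1)^{-d}$. Its argument has density $\Lambda^d\rho(\omega)\cosh^2b\le C\Lambda^d$. Apply Lemma 2 to uniform variables on $[-1,1]$, with $t=e^{-c\Lambda^2}$ and $c$ small. It follows that $|\ell(\phi_i)|\ge e^{-\kappa}$ w.h.p.

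*Step 4: Functionals for the other groups.* Fix a scale $s$, and let $\delta=\Lambda^4/(sr)\le1/\Lambda$. Choose an angular $\delta/4$-net of unit vectors in $\mathbb R^{n_x}$ with at most $L^C$ elements. Fix one element and rotate coordinates so that it is $e_1$. A prime denotes the remaining $n_x-1$ coordinates.

As in ridgelet analysis [6], we use the fact that the Fourier transform of a neuron is supported on a line. Let $\varphi$ be the density of $2\kappa$ plus a sum of $2K$ independent uniform variables on $[-\kappa/(2K),\kappa/(2K)]$. It is supported in $[\kappa,3\kappa]$, and $|\varphi^{(l)}|\le(2K/\kappa)^{l+1}$ for $l\le K$. Let $\chi$ be a $K$-regular cutoff, equal to one on $[-1/2,1/2]^{n_x-1}$ and supported in $(-1,1)^{n_x-1}$.

With the convention $\hat h(\xi)=\int h(y)e^{i\xi\cdot y}dy$, define

$$\hat h_{j\alpha\beta}(\xi)=\varphi(\xi_1-j)\,\chi(v)\,v^\alpha\,(3i\Lambda\xi_1)^{-|\beta|},\qquad v=\frac{\xi'}{\delta\xi_1}.$$

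The index $j$, the $n_x-1$ entries of $\alpha$ and the $n_\theta$ entries of $\beta$ range over $\{0,\dots,n\}$. For complex coefficients with $\sum|P_{j\alpha\beta}|=1$, set

$$\ell(g)=\sum_{j,\alpha,\beta}P_{j\alpha\beta}\int\partial_\theta^\beta g(0,y/s)\,h_{j\alpha\beta}(y)\,dy.$$

In the variables $(\xi_1/\kappa,\xi'/(\delta\kappa))$, the function $\Lambda^{-3}\hat h_{j\alpha\beta}$ is supported in $[1,4]\times[-4,4]^{n_x-1}$. It is $K$-regular by Lemma 1. Integrating by parts $K$ times, and using $K/(\delta\kappa)\le2sr/\Lambda$, gives

$$|h_{j\alpha\beta}(y)|\le L^C\min\Big\{1,\Big(\frac{Csr}{\Lambda|y|}\Big)^K\Big\},\qquad\int_{|y|>sr}|h_{j\alpha\beta}|\le e^{-K}.$$

Split the integral defining $\ell$ at $|y|=sr$ and use (A.4). This proves the upper bound in (A.3).

Next, put $\tilde A=A/s$. The identity $\tanh t=\int_0^\infty\sin(\tau t)/\sinh(\pi\tau/2)\,d\tau$ gives, for each $h=h_{j\alpha\beta}$,

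$$\int\phi_\omega(\theta,y/s)h(y)\,dy=\frac1{2i}\int_{\mathbb R}\frac{e^{i\tau(b+W\cdot\theta)}\,\hat h(\tau\tilde A)}{\sinh(\pi\tau/2)}\,d\tau. \tag{A.5}$$

Thus $\ell$ annihilates every neuron outside the double cone $|A'|_\infty<\delta|A_1|$. It also annihilates constants, since $\hat h(0)=0$.

The expected number of neurons in this cone with $|A|\le s$ is at most $CLs^{n_x}\delta^{n_x-1}\le C\Lambda^{4d}k^d$. W.h.p. there are fewer than $n^d$. As in Step 3, for each index $i$ choose the coefficients, independently of $\omega_i$, to annihilate all these neurons except $\phi_i$.

*Step 5: The remaining neuron is detected.* Suppose that $|\omega|\le\Lambda$, that $s/2<|A|\le s$, and that $A$ makes an angle of at most $\delta/4$ with $e_1$. Then $\tilde A_1\in[1/3,1]$. Put

$$\sigma=\frac{b+i\pi/2}{\tilde A_1},\qquad v=\frac{A'}{\delta A_1},\qquad w=\frac{W}{3\Lambda\tilde A_1}.$$

We have $|v|\le1/2$, $|w|\le1$ and $y_0:=\operatorname{Im}\sigma\in[\pi/2,3\pi/2]$. Differentiate (A.5) in $\theta$, substitute $\xi=\tau\tilde A_1$, and use $1/\sinh u=2e^{-u}+O(e^{-3u})$. This yields

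$$i\tilde A_1\,\ell(\phi_\omega)=e^{2i\kappa\sigma}\Big(\frac{\sin(\kappa\sigma/(2K))}{\kappa\sigma/(2K)}\Big)^{2K}P(e^{i\sigma},v,w)+O(e^{-3\kappa y_0}), \tag{A.6}$$

where $P(\zeta,v,w)=\sum P_{j\alpha\beta}\zeta^jv^\alpha w^\beta$. Since $|\sigma|\le C\Lambda$, the factor raised to the power $2K$ contributes at least $e^{-C\kappa/\Lambda}$ in modulus.

Now fix $A_1$. On the region considered, the density of $(b,v,w)$ is at most $\Lambda^C$ times the uniform density on $[-\Lambda,\Lambda]\times[-1,1]^{d-1}$. As $b$ varies, $e^{i\sigma}$ traverses a circle whose radius and angular speed are bounded above and below. Lemma 2 therefore applies with $t=e^{-c\Lambda^2}$. After integrating over $A_1$, the probability that $\omega_i$ lies in the region and $|P|<e^{-\kappa}$ is at most $e^{-c\Lambda^2}$.

If $|P|\ge e^{-\kappa}$, the main term of (A.6) has modulus at least $\exp(-2\kappa y_0-\kappa-C\kappa/\Lambda)$. It dominates the remainder because $y_0\ge\pi/2>1$. Since $3\pi+1<11$, we obtain the lower bound in (A.3). A union bound over indices, scales and net directions completes the proof. ∎

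*Lemma 4 (Resolution):* Suppose that all $|\omega_i|\le\Lambda$ and that $|\vartheta|_1\le e^K$ for an integer $K\in[\Lambda^2,L^2]$. Let $1\le a\le L$, $\theta\in\Theta$ and $|x'|\le1/2$. Then

$$\frac4a\int_{a/4}^{a/2}|J_0-f_\vartheta|(\theta,t,x')\,dt\gtrapprox\min\{1,a/K\}^m.$$

*Proof:* On this line, a neuron has the form $\tanh(A_1t+b')$ with $|b'|\le C\Lambda$. Let complex $t$ be within $ca/\Lambda$ of $[a/4,a/2]$. If $|\operatorname{Re}(A_1t+b')|\le1$, then $|A_1|\le C\Lambda/a$, so the imaginary part is at most $\pi/4$ in modulus. By (A.1) and Cauchy's estimate, $|\partial_t^Kf_\vartheta|\le(C\Lambda K/a)^K$ on the segment.

Let $j\ge1$ be the least integer with $h:=\pi2^{-j}\le ca/(\Lambda K)$, where $c$ is small. Define $\nabla g(t)=(g(t)-g(t+h))/2$. Then $Kh\le a/8$, and $|\nabla^Kf_\vartheta|\le2^{-K}$ on $[a/4,3a/8]$.

The operator $\nabla$ fixes $\cos(2^jt)$ and annihilates the higher frequencies of $J_0$. It multiplies the amplitudes of the lower frequencies by at most $2^{-1/2}$. Hence, on $[a/4,3a/8]$,

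$$\nabla^K(J_0-f_\vartheta)=\tfrac12j^{-2}2^{-jm}\cos(2^jt)+O(2^{-K/2}).$$

Finally, $\nabla^K$ is a combination of translations with total absolute weight one. Taking mean absolute values proves the claim, since $j\le C\Lambda$, $2^{-j}\gtrapprox\min\{1,a/K\}$ and $K\ge\Lambda^2$. ∎

For the upper bounds, given $r$ and an integer $k$, define a seminorm on complex continuous functions by

$$[g]=\min_{\vartheta\in\mathbb C^L}\Big\{\sup_{Z_r}\Big|g-\sum_{i=1}^L\vartheta_i\phi_i\Big|+e^{-C_*k}|\vartheta|_1\Big\}\le\sup_{Z_r}|g|.$$

The constant $C_*=C_*(d)$ is fixed in the next proof. If $[g]\le\epsilon\le1$, then a network with $|\vartheta|_1\le e^{C_*k}$ is within $\epsilon$ of $g$ on $Z_r$. Taking real parts cannot increase the error from a real target.

Fix a small $\varepsilon>0$. For $\omega$ with $A\ne0$, let $t=W\cdot\theta+A\cdot x+b$. Let $y_2,\dots,y_d$ be the coordinates of $\theta$, followed by those of $x/r$ along an orthonormal basis of $A^\perp$. Put

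$$g_w=\tanh\Big(t+\varepsilon\Big(w_0+w_1t+\sum_{l=2}^dw_ly_l\Big)\Big).$$

For $w\in E=[-1,1]^{d+1}$, these functions are neurons. Their parameters fill a parallelepiped $Q(\omega)$, called the *cell* of $\omega$, of volume $(2\varepsilon)^{d+1}|A|r^{1-n_x}$.

*Lemma 5 (Reproduction of neurons):* Let $\rho$ be any density, $1\le r\le L$ and $k\ge\sqrt\Lambda$. Let $\Omega$ be a set of parameters with $|\omega|\le L$ and $|A|\ge A_*\ge1/L$. Suppose that $\rho\ge\rho_0$ on all their cells, and that

$$L\rho_0A_*r^{1-n_x}\ge\Lambda^2k^d. \tag{A.7}$$

Then w.h.p. $[\tanh(W\cdot\theta+A\cdot x+b+\zeta)]\le e^{-k}$ for all $\omega\in\Omega$ and all complex $|\zeta|\le\varepsilon/2$.

*Proof:* Set $R_0=3C_E$ and $C_*=\lceil\ln C_E\rceil+2$, and first fix one cell. For small $\varepsilon$, (A.1) shows that $g_w$ is holomorphic and bounded by two when

$$|w_l|\le R_0,\qquad|y_l|\le3,\qquad|\operatorname{Im}t|\le\varepsilon(1+|\operatorname{Re}t|).$$

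Partition the range $|t|\le CL^2$ into $C\Lambda$ intervals of length at most $c(1+|t|)$. On each, expand in $(t,y)$ to degree $C_*k$. By (F1), each $g_w$ with $w\in E$ is within $2\cdot3^{-C_*k}$ of a piecewise polynomial $\psi_w$. These depend continuously on $w$ and belong to one real vector space of dimension $N\le C\Lambda k^d$.

Write $\rho$ as a mixture in which the uniform law on the cell has weight $\rho_0\operatorname{vol}Q(\omega)$. W.h.p. this component supplies $M\ge c\Lambda^2k^d$ neurons. Given the mixture labels, their coordinates $w^1,\dots,w^M$ are independent and uniform on $E$.

We combine a maximal-determinant basis, as in [1], with sample compression [8]. For an index set $I$, put

$$G_I=\Big\{w\in E:\ \psi_w=\sum_{i\in I}c_i\psi_{w^i}\text{ for some }|c_i|\le1\Big\}.$$

Among the sampled $\psi_{w^i}$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, its index set has $|I|\le N$, and $G_I$ contains every sample.

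For any fixed $I$ with $|I|\le N$, the probability that $G_I$ has less than half the volume of $E$ and contains all other samples is at most $2^{-(M-N)}$. There are at most $(eM/N)^N$ such index sets, and $M/N\ge c\Lambda$. Thus w.h.p. the chosen $G_I$ has at least half the volume. On it, $[g_w]\le(3N+2)e^{-C_*k}$.

Apply (F2) to the Taylor polynomial of $g_w$ in $w$ of degree $k$. Throughout the complex unit polydisc,

$$[g_w]\le C_E^{\,k}\big((3N+2)e^{-C_*k}+2R_0^{-k}\big)+2R_0^{-k}\le e^{-k},$$

where we used $N\le Ck^{d+2}$.

Finally, each half-size cell contains a ball of radius $L^{-C}$ about its center. Therefore $L^C$ half-size cells with centers in $\Omega$ cover $\Omega$. Take a union bound over them, and absorb $\zeta$ into $w_0$. ∎

*Lemma 6 (Building blocks):* Assume (A1). Let $R,r\ge1$, $k\ge\Lambda^3$ and $L\ge\Lambda^3Rr^{n_x-1}k^d$. Put $q=k/\Lambda^2$. There is a continuous $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$, for which the following hold w.h.p.

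- (a) If $r\le Rk/\Lambda$ or $n_\theta=0$, then
$$\big[\theta^\beta\chi(u\cdot x/R)\,e^{i\lambda u\cdot x/R}\big]\le e^{-ck}$$
for all unit vectors $u$, all $|\beta|\le q$ and all real $|\lambda|\le q$.
- (b) If $R=1$ and $r\le k/\Lambda$, then $[z^\alpha]\le e^{-ck}$ for all $|\alpha|\le q$.

*Proof:* For a function $G$ of one variable, define

$$\langle G\rangle=\sup_{|u|=1,\ |v|_\infty\le1}\big[G(v\cdot\theta+u\cdot x/R)\big].$$

Apply Lemma 5 to the parameters $s(v,u/R,0)$ with $s\in[s_0/2,s_0]$. If $s_0$ and $\varepsilon$ are small constants, their cells lie where $\rho\ge c$, and (A.7) holds.

*Step 1: Regular profiles.* With $T=\tanh(st)$ and $y=\tanh\zeta$, we have

$$\tanh(st+\zeta)=T+(1-T^2)\sum_{j\ge0}(-T)^jy^{j+1}.$$

Cauchy's formula in $y$ gives $\langle(1-T^2)T^j\rangle\le C^{j+1}e^{-k}$. By (F4) and (F2), a $K$-regular function $g$ on $[-1,1]$ is within $e^{-K}$ of a polynomial of degree $CK$ with coefficient sum at most $C^K$. For $K=\lfloor ck\rfloor$ with $c$ small, it follows that $\langle(1-T^2)g(T)\rangle\le Ce^{-K}$.

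By Lemma 1, we may take $g(T)=G(s^{-1}\operatorname{artanh}T)/(1-T^2)$ for any $K$-regular $G$ supported in $[-2,2]$. We may also take $g(T)=\chi_+(s^{-1}\operatorname{artanh}T)/(1+T)^2$. Since $e^{-2st}=(1-T)/(1+T)$, these choices give

$$\langle G\rangle\le Ce^{-K},\qquad\langle\chi_+(t)e^{-2st}\rangle\le Ce^{-K}. \tag{A.8}$$

Choose a $K$-regular cutoff $\chi$ supported in $[-2,2]$. From now on let $G(t)=\chi(t)e^{i\lambda t}$, which is $K$-regular. Then (A.8) proves (a) for $\beta=0$, and hence all of (a) when $n_\theta=0$.

*Step 2: Powers.* Assume $r\le Rk/\Lambda$, so that only arguments $|t|\le Ck/\Lambda$ occur. The Taylor polynomial of $e^{-2st}$ in $s$ of degree $K'=\lfloor cK\rfloor$ has error at most $(C/\Lambda)^{K'}$. Apply (F2) on $[s_0/2,s_0]$. If $c$ is small, (A.8) gives

$$\langle\chi_+(t)t^j/j!\rangle\le e^{-K'}\qquad(0\le j\le K'). \tag{A.9}$$

Since $\chi_+(t)+\chi_+(-t)=1$, we also have $\langle t^j/j!\rangle\le2e^{-K'}$.

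For $R=1$, homogeneity now gives $[(v\cdot\theta+u\cdot x)^j/j!]\le2^{j+1}e^{-K'}$ whenever $|v|_\infty\le1$ and $1\le|u|\le2$. This set contains a fixed cube. The coefficients in $(v,u)$ are $z^\alpha/\alpha!$ with $|\alpha|=j$. Hence (F2) proves (b), because $C^{|\alpha|}\alpha!\le e^{Ck/\Lambda}$ for $|\alpha|\le q$.

*Step 3: Dependence on $\theta$.* Let $1\le j=|\beta|\le q$, and let $G_j$ be the $j$-fold primitive of $G$ that vanishes for $t\le-2$. For $t\ge2$, it equals

$$\Pi_j(t)=\int\frac{(t-y)^{j-1}}{(j-1)!}G(y)\,dy=\sum_{l<j}c_l\frac{t^l}{l!},\qquad\sum_l|c_l|\le4e^2.$$

The function $G_j-\chi_+\Pi_j$ is supported in $[-2,2]$. It is $K$-regular uniformly in $j$, because all primitives $G_l$ and all derivatives of $\Pi_j$ are uniformly bounded there. By (A.8) and (A.9), $\langle G_j\rangle\le Ce^{-K'}$.

Expand $G_j(v\cdot\theta+u\cdot x/R)$ in $v$ to degree $K-1$. Since $G_j^{(K)}=G^{(K-j)}$, the remainder is at most $Ce^{-K}$ for $|v|_\infty\le c$. The derivative $\partial_v^\beta$ at zero is $\theta^\beta G(u\cdot x/R)$. Markov's inequality bounds its seminorm by $C(CK^2)^je^{-K'}\le e^{-ck}$, which proves (a). ∎

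## APPENDIX B: PROOFS OF THEOREMS 1–3

### Proof of Theorem 1

The function $\eta(L,a)$ is nondecreasing in $a$ and at most one. It therefore suffices to treat $a=L$ and the powers of two below $L$, and to take a union bound.

For the lower bound, let $k=(1+La^{1-n_x})^{1/d}$. If $|J_0-f_\vartheta|\le1$ on $Z_a$, Lemma 3 gives $|\vartheta|_1\le e^K$ with $K=\lceil\Lambda^{11}k\rceil$. Lemma 4 then gives $\sup_{Z_a}|J_0-f_\vartheta|\gtrapprox\min\{1,a/k\}^m$. This is the lower bound in (4.1).

For the upper bound, let $k=\lfloor(La^{1-n_x}/\Lambda^3)^{1/d}\rfloor$. If $k<a\Lambda^3$, the bound $\eta\le1$ suffices. Otherwise, Lemma 6(b) applies with $r=a$.

By (F4) on $[-a,a]^d$, every $J\in\mathcal J_m$ is within $C(a/q)^m$ of a polynomial $P$ of degree at most $q=k/\Lambda^2$. This polynomial is bounded by $C$ on $[-1,1]^d$, so $|P|_1\le C^q$ by (F2). Hence $[P]\le e^{-ck}$, and

$$\eta(L,a)\le C(a/q)^m+e^{-ck}\lessapprox(a^{d+n_x-1}/L)^{m/d}.\qquad∎$$

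### Proof of Theorem 2

*Lower bounds.* Under (A2), take $r=L^{1/(\gamma D)}$. We have $r\le L$, because $\gamma D\ge n_x-1\ge1$. The parameter of Lemma 3 satisfies $k\le2L^{1/D}$, and $\mu\ge c\exp(-CL^{1/D})$ on $Z_r$. Therefore, w.h.p., for all $\vartheta$,

$$|\vartheta|_1\le\tfrac12e^K\|f_\vartheta\|_{L^1(\mu)},\qquad K=\lceil\Lambda^{11}L^{1/D}\rceil. \tag{B.1}$$

In particular, $\lambda_L\ge e^{-2K}$.

Under (A3), take $r=L$. Then $k\le2$ and $\mu\ge L^{-C}$ on $Z_r$. The inequality in (B.1) now holds with $K=\lceil\Lambda^{11}\rceil$.

In either case, let $|J|\le1$ and $J=J_0$ on $Z_1$. If $\|J-f_\vartheta\|_{L^1(\mu)}\le1$, then $|\vartheta|_1\le e^K$. Apply Lemma 4 with $a=1$, and integrate over $\theta$ and $x'$. Since $\mu\ge c$ on $Z_1$,

$$\|J-f_\vartheta\|_{L^p(\mu)}\ge\|J-f_\vartheta\|_{L^1(\mu)}\gtrapprox K^{-m}.$$

This proves the lower bounds on the error in (a) and (c).

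*Parameters for the upper bounds.* Assume (A2). Put $R=\Lambda^{2+2/\gamma}$ and $r=(C'k)^{1/\gamma}$, with $C'$ so large that, for large $k$,

$$(1+e^{C_*k})\,\mu(|x|>r)^{1/\max\{p,2\}}\le e^{-k}. \tag{B.2}$$

Then take $k=\lfloor L^{1/D}\Lambda^{-C}\rfloor$, with $C$ so large that $L\ge\Lambda^3Rr^{n_x-1}k^d$.

*Upper bound on $\lambda_L$.* Let $\Omega$ be a small fixed ball near the origin on which $|A|\ge c$. Apply Lemma 5 to the first $\lfloor L/2\rfloor$ neurons. W.h.p., some later neuron has its parameter in $\Omega$. On $Z_r$, it is then within $e^{-k}$ of a combination of the first $\lfloor L/2\rfloor$ neurons with total absolute weight at most $e^{C_*k}$.

By (B.2), the difference has $L^2(\mu)$ norm at most $2e^{-k}$. One of its coefficients equals one. Thus $\lambda_L\le4e^{-2k}$, which completes (a).

*Upper bound on the error.* If $\gamma\ge1$, then $r\le C'k\le Rk/\Lambda$. Thus Lemma 6(a) applies under either hypothesis of (b). Let $q=k/\Lambda^2$, and note that $R\le\min\{q,r\}$.

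Given $J\in\mathcal J_m$, multiply $J(\theta,Ry)$ by a smooth cutoff equal to one for $|y|\le1$ and zero for $|y|\ge2$. Extend it $2\pi$-periodically in $y$, and substitute cosines for the entries of $\theta$. By (F4) and symmetrization in the angles, there is a sum

$$\sum_{\xi\in\mathbb Z^{n_x},\ |\xi|\le q}P_\xi(\theta)e^{i\xi\cdot x/R},\qquad\deg P_\xi\le q,\quad\sup_\Theta|P_\xi|\le C,$$

within $C(R/q)^m$ of $J$ on $Z_R$.

Multiply the term with index $\xi$ by $\chi(u_\xi\cdot x/R)$, where $u_\xi=\xi/|\xi|$ and $u_0$ is any unit vector. Call the result $\tilde J$. The sum is unchanged on $Z_R$, and $|\tilde J|\le Cq^{n_x}$ on $\Theta\times\mathbb R^{n_x}$. By (F2) and Lemma 6(a), $[\tilde J]\le e^{-ck}$. The corresponding network, together with (B.2), gives

$$\mathcal E_p(L)\le C(R/q)^m+Cq^{n_x}\mu(|x|>R)^{1/p}+Ce^{-ck}.$$

The last two terms are smaller than every fixed power of $1/L$. The first is $\lessapprox L^{-m/D}$, which proves (b). ∎

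### Proof of Theorem 3

Only upper bounds on the input tails are needed. We may therefore treat all coordinates of $z$ as exogenous, and apply Lemma 5 on $\{|z|\le r\}$ with $n_x$ replaced by $d$. We use a standard ridge representation; see [6], [9].

Let $2\le R\le q$. Cut $J$ off smoothly between the radii $R$ and $2R$. Then apply a smooth Fourier multiplier at scale $q$, equal to one for $|\xi|\le q/2$ and zero for $|\xi|\ge q$. The result

$$F(z)=\int\Psi(\xi)e^{i\xi\cdot z}\,d\xi$$

satisfies $|F|\le C$ everywhere and $|F-J|\le Cq^{-m}$ for $|z|\le R$. The derivatives of $\Psi$ up to order two are bounded by $q^C$.

For $S(\lambda)=\pi\lambda/\sinh(\pi\lambda/2)$, we have $\int\operatorname{sech}^2(t+b)e^{-i\lambda b}\,db=S(\lambda)e^{i\lambda t}$. Polar coordinates therefore give

$$F(z)=\int_{|u|=1}\int_{\mathbb R}w(u,b)\operatorname{sech}^2(qu\cdot z+b)\,db\,du,$$

$$w(u,b)=\frac{q^d}2\int_{-1}^1\frac{|\lambda|^{d-1}\Psi(q\lambda u)}{S(\lambda)}e^{-i\lambda b}\,d\lambda.$$

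Since $d\ge2$, the fraction has a derivative of bounded variation. Two integrations by parts give $|w(u,b)|\le q^C/(1+b^2)$.

For $H\ge q$, let $\tilde J$ be the part of the representation with $|b|\le H$. Then

$$|F-\tilde J|\le q^C/H\ \text{ everywhere},\qquad|F-\tilde J|\le q^Ce^{-H}\ \text{ for }|z|\le H/(2q). \tag{B.3}$$

Take $\Omega=\{|A|=q,\ |b|\le H\}$, with $H\le L/2$. Its cells lie in $\{|\omega|\le CH\}$. There the density of (3.1) is at least $cH^{-d-1}\Lambda^{-2}$, as the component $I=\lceil\log_2H\rceil$ shows. Thus (A.7) holds if

$$L\ge\Lambda^5H^{d+1}q^{-1}r^{d-1}k^d. \tag{B.4}$$

Lemma 5 and Cauchy's formula give $[\operatorname{sech}^2(qu\cdot z+b)]\le Ce^{-k}$. Hence $[\tilde J]\le q^{-m}$ for $k=\lceil C\ln q\rceil$ with $C$ large. The associated network has $|\vartheta|_1\le q^{C'}$, where $C'$ does not depend on $H$ or $r$. Provided that $r\ge R$ and $|F-\tilde J|\le q^{-m}$ on $\{|z|\le r\}$, we conclude that

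$$\mathcal E_p(L)\le Cq^{-m}+C\mu(|z|>R)^{1/p}+2q^{C'}\mu(|z|>r)^{1/p}. \tag{B.5}$$

For (a), take $R=r=\Lambda^{2/\gamma}$, $H=2qR$ and $q=L^{1/d}\Lambda^{-C}$. For large $C$, (B.4) holds, and the second bound in (B.3) controls the truncation. Then (B.5) is $\lessapprox L^{-m/d}$.

For (b), take $R=q$. Take $H$ and $r$ to be sufficiently large fixed powers of $q$. The first bound in (B.3) controls the truncation, and the moment assumption makes (B.5) at most $Cq^{-c}$. Finally, (B.4) holds for $q=L^{c'}$ with $c'$ small.

In both cases $k\ge\sqrt\Lambda$, $r\le L$ and $H\le L/2$, as required. ∎
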